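# Exact Uniform Lower Bounds for Convex Optimization with Stochastic Oracles

Claude

*Autonomous unpublished manuscript*

This note determines, with the exact constant, how large a single strongly convex problem can keep the expected gap of an arbitrary method at *every* iteration.

Section 1 sets up the model and Section 2 reviews earlier bounds. The starting point is the main theorem of Yu and Zhang: even if the oracle returns a whole sampled function, a method cannot have gap $o(1/t)$ on every problem of a one-dimensional quadratic family. That result is limited in three ways:

- It makes the gap large only for infinitely many $t$, as do the later bounds that we know of for the gap on a fixed problem.
- It needs three assumptions on the bias of the method.
- It gives neither a constant nor the dependence on the dimension $d$.

We remove all three limitations. Write $\epsilon_t(\theta)$ for the expected gap after $t$ queries on the problem with minimizer $\theta$, and $I(\theta)$ for the Fisher information. Let $\delta_d$ be the optimal sphere packing density in $\mathbb R^d$. Put

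$$\psi_d(t)=\frac{(\log t)^{1-2/d}}{t^{1+2/d}},\qquad K(\theta)=\frac2d\Big(e\,\delta_d\log\big(1+\tfrac2d\big)\Big)^{-2/d}\big(\det I(\theta)\big)^{-1/d}.$$

Sections 3 and 4 prove that, in every regular family,

$$\boxed{\ \inf_{\text{methods}}\ \sup_\theta\ \liminf_{t\to\infty}\frac{\epsilon_t(\theta)}{\psi_d(t)}=\sup_\theta K(\theta).\ }\tag{1}$$

The problem that witnesses the lower bound also obeys the $1/t$ bound of Yu and Zhang, with the Cramér–Rao constant. Section 5 shows that in infinite dimension every rate $o(1/t)$ is a lower bound at all large $t$.

## 1. The Sampling Oracle and the Optimizer

**Objective function** Let $\Theta\subseteq\mathbb R^d$ be open, and let $P_\theta$, $\theta\in\Theta$, have mean $\theta$ and finite variance. The objective is

$$f_\theta(w)=\tfrac12\,\mathbb E_{X\sim P_\theta}|X-w|^2,$$

so the gap of $w$ is $\frac12|w-\theta|^2$. Here $|\cdot|$ is the Euclidean norm. Logarithms are natural.

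**Oracle** Query $t$ returns an independent sample $X_t\sim P_\theta$, and hence the entire function $\frac12|X_t-\cdot|^2$.

**Method** The output $w_{t+1}$ is any measurable function of $X_1,\dots,X_t$ and of an independent random seed. Its expected gap is $\epsilon_t(\theta)=\frac12\mathbb E_\theta|w_{t+1}-\theta|^2$.

### 1.1 Two kinds of lower bound

A method chosen after the problem could simply output $\theta$, so the method is fixed first. Call $l(t)$ an *occasional* lower bound if

$$\text{for every method there is }\theta\text{ with }\ \limsup_{t\to\infty}\epsilon_t(\theta)/l(t)>0,$$

and a *uniform* lower bound if

$$\text{for every method there is }\theta\text{ with }\ \inf_{t\ge2}\epsilon_t(\theta)/l(t)>0.$$

Yu and Zhang formulate the second notion in their Section 1.1. Their theorems are of the first kind.

## 2. Existing Lower Bounds

Nemirovski and Yudin (1983) and Agarwal et al. (2009) give minimax bounds, in which the hard problem changes with $t$. It also changes with $t$ in the local minimax theory of Hájek (1972), developed for optimization by Zhu et al. (2016), Duchi and Ruan (2021), and Jiang and Pananjady (2026).

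For a fixed problem, Yu and Zhang show that some $\theta$ has $\limsup t\epsilon_t(\theta)>0$, provided that the bias of the method tends to zero, is differentiable, and has a dominated derivative. The statistical counterpart is the superefficiency theorem of Le Cam (1953). In its modern form, it gives $\limsup t\epsilon_t(\theta)\ge\frac12\operatorname{tr}I(\theta)^{-1}$ for almost every $\theta$; see van der Vaart (1997) and Vovk (2009). Barron and Hengartner (1998) treat cumulative risk. Recently, Hinder and Jiang (2026) proved tight fixed-problem bounds for several classes, including stochastic convex Lipschitz problems, along an infinite sequence of budgets.

### 2.1 Limitations of these bounds, and the ideas we borrow

These results allow a method to be extremely accurate at some iterations, which may depend on $\theta$. To our knowledge, the best uniform lower bound has not been determined before, even in order of magnitude.

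Our lower bound starts from the fact that parameters with very small risk form well separated clusters. This is close to arguments of Brown and Low (1996) and Vovk (2009). We avoid all the clusters by the method of Peres and Schlag (2010) from Diophantine approximation; see also Moshchevitin (2007).

Our upper bound uses Hodges' estimator with many moving attraction points. Moving such points with $t$ is a familiar device in examples of superefficiency. The main work here is a covering construction that loses nothing in the constant. The threshold $1/e$ in both proofs is the classical oscillation threshold for delay equations (Győri and Ladas, 1991).

## 3. A Uniform Lower Bound for Arbitrary Methods

Our only assumption concerns the family. It is the usual definition of a regular model, and it holds for minimal exponential families parameterized by their mean.

**Assumption 1.** *$P_\theta$ has a density $p_\theta$ with respect to a $\sigma$-finite measure $\mu$. The map $\theta\mapsto\xi_\theta=\sqrt{p_\theta}$ is continuously differentiable into $L^2(\mu)$, and $I(\theta)=4\int\dot\xi_\theta\dot\xi_\theta^\top d\mu$ is nonsingular.*

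Since $\xi\ge0$, the derivative $\dot\xi_\theta$ vanishes almost everywhere on $\{\xi_\theta=0\}$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $0<K_0<\sup_\theta K(\theta)$. There is $c>0$ such that every method has a problem $\theta$ satisfying all of the following:*

- *(a) $\epsilon_t(\theta)\ge c\,\psi_d(t)$ for all $t\ge2$;*
- *(b) $\epsilon_t(\theta)\ge K_0\,\psi_d(t)$ for all large $t$;*
- *(c) $\limsup_t t\,\epsilon_t(\theta)\ge\frac12\operatorname{tr}I(\theta)^{-1}$.*

*The set of such $\theta$ has Hausdorff dimension $d$.*

The proof uses three lemmas.

### 3.1 Two statistical lemmas

For $\theta,\theta'\in\Theta$ write $\Delta=\theta'-\theta$ and $\tau_t=\int\min(p_\theta^{\otimes t},p_{\theta'}^{\otimes t})$. Since $|w-\theta|^2+|w-\theta'|^2\ge|\Delta|^2/2$, every method satisfies

$$\epsilon_t(\theta)+\epsilon_t(\theta')\ge\tfrac14|\Delta|^2\tau_t.\tag{2}$$

In this section $Q\subset\Theta$ is a closed dyadic cube.

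**Lemma 1.** *As $\Delta\to0$, uniformly in $t$ and in $\theta,\theta'\in Q$,*

$$-\log\tau_t\le t\big(\tfrac18\Delta^\top I(\theta)\Delta+o(|\Delta|^2)\big)+O(\sqrt t\,|\Delta|).$$

*Proof.* Put $a=\xi_\theta$, $b=\xi_{\theta'}$ and $Y=\log(b/a)$. Then

$$H^2:=\int(b-a)^2=\tfrac14\Delta^\top I(\theta)\Delta+o(|\Delta|^2),\qquad \rho:=\int ab=1-H^2/2.$$

Let $\bar{\mathbb E}$ refer to independent samples from the density $ab/\rho$. By Jensen's inequality,

$$\tau_t=\rho^t\,\bar{\mathbb E}e^{-|Y_1+\dots+Y_t|}\ge\rho^t\exp\Big(-t|\bar{\mathbb E}Y|-\sqrt{t\,\bar{\mathbb E}Y^2}\Big).$$

From $(b-a)^2=2ab(\cosh Y-1)\ge abY^2$ we get $\bar{\mathbb E}Y^2\le H^2/\rho$. It remains to show that $\bar{\mathbb E}Y=o(|\Delta|^2)$.

We have $\int(b^2-a^2)=0$, $\ b^2-a^2=2ab\sinh Y$, and $|\sinh Y-Y|\le(\cosh Y-1)\min(1,|Y|)$. Hence

$$\rho\,|\bar{\mathbb E}Y|\le\tfrac12\int(b-a)^2\min(1,|Y|),$$

where the minimum is read as $1$ if $ab=0$.

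Any sequence of pairs with $\Delta\to0$ has a subsequence on which $\theta\to\theta_*$, $\Delta/|\Delta|\to u$, and $a,b\to\xi_{\theta_*}$ almost everywhere. Along it, $(b-a)^2/|\Delta|^2\to(u^\top\dot\xi_{\theta_*})^2$ in $L^1$. This limit vanishes where $\xi_{\theta_*}=0$, and $Y\to0$ elsewhere. Dominated convergence finishes the proof. □

The next lemma is a version of Le Cam's theorem. It is needed only for part (c).

**Lemma 2.** *For every method, the set of $\theta\in Q$ at which (c) fails is a countable union of sets of Hausdorff dimension less than $d$.*

*Proof.* It suffices to treat, for fixed $\eta>0$ and $t_0$, the set

$$F=\{\theta\in Q:\ 2t\epsilon_t(\theta)\le\operatorname{tr}I(\theta)^{-1}-3\eta\ \text{ for all }t\ge t_0\}.$$

Let $C\subseteq Q$ be a dyadic cube of side $\ell$, and put $t=\lceil L/\ell^2\rceil$. Let $\tilde w$ be the projection of $w_{t+1}$ onto $C$. Then $R(\theta):=\mathbb E_\theta|\tilde w-\theta|^2\le2\epsilon_t(\theta)$ on $C$.

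Let $\Pi$ be the product of squared-cosine densities on $C$. It vanishes on the boundary and has information matrix $4\pi^2\ell^{-2}\mathrm{Id}$. The van Trees inequality (Gassiat and Stoltz, 2024, Theorems 4 and 12), applied for each value of the seed, gives

$$\int R\,d\Pi\ge\operatorname{tr}\Big(t\int I\,d\Pi+4\pi^2\ell^{-2}\mathrm{Id}\Big)^{-1}.$$

Fix $L$ large. For all small $\ell$, some $\theta_1\in C$ then has $tR(\theta_1)\ge\max_C\operatorname{tr}I^{-1}-\eta$.

On $C$ the loss $|\tilde w-\theta|^2$ is at most $d\ell^2$ and is $2\sqrt d\,\ell$-Lipschitz in $\theta$. Also $\mathrm{TV}(P_\theta^{\otimes t},P_{\theta'}^{\otimes t})\le\sqrt t\,H=O(\sqrt t|\Delta|)$. So $tR$ is $O(1/\ell)$-Lipschitz on $C$. Consequently there is $j$, independent of $C$, such that a dyadic subcube of side $2^{-j}\ell$ containing $\theta_1$ misses $F$.

Iterating, we cover $F$ by $O((2^{jd}-1)^n)$ cubes of side $O(2^{-jn})$. Thus its dimension is less than $d$. □

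### 3.2 Avoiding separated clusters

The following notation is shared with Section 4. Fix $\alpha,\beta>0$ and a positive definite matrix $J$. Put $\|x\|^2=x^\top Jx$, $\kappa=1+2/d$, and

$$s_t=\alpha\sqrt{\frac{\log t}t},\qquad r_t=\frac{\beta s_t}{(t\log t)^{1/d}},\qquad \Lambda=\delta_d\sqrt{\det J}\,(2\beta)^d\log\kappa.$$

When $J=I(\theta_0)$, direct substitution gives

$$\tfrac12r_t^2=\frac{\alpha^2d}{16}\,(e\Lambda)^{2/d}\,K(\theta_0)\,\psi_d(t).\tag{3}$$

The critical values will be $\alpha^2=16/d$ and $\Lambda=1/e$.

A set is *$s$-separated* if its distinct points satisfy $\|x-y\|\ge s$. Balls and diameters remain Euclidean, and $\omega_d$ is the volume of the unit ball. Packing density is invariant under linear maps. So, as $\ell/s\to\infty$, the largest $s$-separated subset of a cube of side $\ell$ has $(\nu+o(1))(\ell/s)^d$ points, where

$$\nu=2^d\delta_d\sqrt{\det J}/\omega_d.$$

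Balls of radius $r_t$ around a densest $s_t$-separated set therefore occupy the fraction

$$v_t=\nu\omega_d(r_t/s_t)^d=\frac{\Lambda}{\log\kappa}\cdot\frac1{t\log t}$$

of space.

Given an integer $m\ge1$ and a large $T$, put $q=\kappa^{1/m}$ and $T_x=T^{q^x}$ for real $x$. Let $\ell_j$ be the largest power of $2$ not exceeding $T_j^{-1/2}$. As $T\to\infty$, uniformly in $0\le x\le y$,

$$s_{T_x}=T_x^{-1/2+o(1)},\qquad r_{T_x}=T_{x+m}^{-1/2+o(1)},\qquad\sum_{T_x\le t<T_y}v_t=\frac\Lambda m(y-x)+o(1).\tag{4}$$

An *$h$-cell* is a cube of the grid $h\mathbb Z^d$. Cells are closed in this section.

**Lemma 3.** *Suppose $\Lambda<1/e$. For every large $T$ there are $M>0$ and $\zeta\in(0,1)$ with the following property. Let $A_t\subseteq Q$, $t\ge T$, be sets such that*

$$x,y\in A_t\quad\Longrightarrow\quad|x-y|\le2r_t\ \text{ or }\ \|x-y\|\ge s_t.\tag{5}$$

*Let $E_1,E_2,\dots$ have diameters at most $D_i\in(0,\zeta]$, where $\sum_iD_i^d\log^M(1/D_i)\le\zeta$. Then some point of $Q$ lies in no $A_t$ and no $E_i$.*

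*Proof.* Choose $m$ and $\gamma>0$ so that, with $k=m+3$,

$$\Lambda/m+2\gamma\le1/(ek).$$

Put $h_n=\ell_{n+m+2}$. By (4), for $T_n\le t<T_{n+1}$ we have $h_n=o(r_t)$ and $s_t=o(h_{n-k})$, uniformly in $n\ge0$. Take $T$ so large that $Q$ is a union of $h_{-k}$-cells and $\log(1/h_{n-1})\ge q^n$ for $n\ge0$. Choose $M$ with $q^M\ge2$, and put $\zeta=\min(h_{-1}/2,\ 3^{-d}\gamma\operatorname{vol}Q)$.

Let $S_n=Q$ for $n<0$. For $n\ge0$, let $S_n$ be the union of those $h_n$-cells in $S_{n-1}$ that meet no $A_t$ with $T_n\le t<T_{n+1}$, and no $E_i$ with $h_n\le D_i<h_{n-1}$. Write $x_n=\operatorname{vol}S_n$.

Fix such a $t$ and an $h_{n-k}$-cell $C$. Choose a maximal $s_t$-separated subset of $A_t\cap C$. By (5), every point of $A_t\cap C$ is within $2r_t$ of a chosen point. Two points attached to the same chosen point are within $4r_t=o(s_t)$ of each other, hence within $2r_t$ by (5) again. So $A_t\cap C$ is a union of at most $(\nu+o(1))\operatorname{vol}(C)/s_t^d$ sets of diameter at most $2r_t$.

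By the isodiametric inequality, the $h_n$-cells meeting one such set have total volume at most $\omega_d(r_t+\sqrt d\,h_n)^d$. Thus $A_t$ removes at most the fraction $(1+o(1))v_t$ of $C$.

The sets $E_i$ treated at stage $n$ remove volume at most $\sum(3D_i)^d\le3^d2^{-n}\zeta$. Sum over $t$ and over the cells of $S_{n-k}\supseteq S_{n-1}$. For large $T$, (4) gives

$$x_n\ge x_{n-1}-(\Lambda/m+\gamma)\,x_{n-k}-\gamma2^{-n}\operatorname{vol}Q.$$

We claim that $x_n\ge(1-1/k)x_{n-1}$ for all $n$. This is trivial for $n<0$. If it holds for all indices below $n$, then

$$x_{n-k}\le(1-1/k)^{-(k-1)}x_{n-1}\le e\,x_{n-1},\qquad2^{-n}\operatorname{vol}Q\le x_{n-1}.$$

Hence $x_n\ge\big(1-e(\Lambda/m+2\gamma)\big)x_{n-1}$, which proves the claim.

The $S_n$ are therefore nested nonempty compact sets. Any point of their intersection has the required property. □

### 3.3 Proof of Theorem 1

Choose $\theta_0$ with $K(\theta_0)>K_0$ and put $J=I(\theta_0)$. By (3), we can choose $\eta,\alpha,\beta>0$ with

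$$(1+\eta)\alpha^2<16/d,\qquad\Lambda<1/e,\qquad\tfrac12(1-\eta)r_t^2\ge K_0\psi_d(t).$$

Take $Q\ni\theta_0$ so small that $I\preceq(1+\eta)J$ on $Q$ and $\tau_1\ge1/2$ for all pairs in $Q$. Given a method, let

$$A_t=\{\theta\in Q:\ \epsilon_t(\theta)\le\tfrac12(1-\eta)r_t^2\}.$$

To check (5), let $\theta,\theta'\in A_t$ with $\|\Delta\|<s_t$. By (2),

$$|\Delta|^2\tau_t\le4(1-\eta)r_t^2.\tag{6}$$

Lemma 1 gives $\tau_t\ge t^{-(1+\eta)\alpha^2/8-o(1)}$. Since $r_t^2=t^{-1-2/d+o(1)}$ and $(1+\eta)\alpha^2/8<2/d$, inequality (6) forces $t|\Delta|^2=o(1)$. A second application of Lemma 1 now gives $\tau_t=1-o(1)$, and (6) yields $|\Delta|\le2r_t$. So (5) holds beyond a time that does not depend on the method. Fix $T$ beyond that time, with $M$ and $\zeta$ as in Lemma 3.

For $2\le t<T$ we have $\tau_t\ge\tau_1^t\ge2^{-T}$. By (2), the set $\{\theta\in Q:\epsilon_t(\theta)<c\psi_d(t)\}$ has diameter at most $(2^{T+3}c\psi_d(t))^{1/2}$. Include these finitely many sets among the $E_i$. For a small $c\le K_0$, independent of the method, they use at most half of the allowance $\zeta$.

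A set of Hausdorff dimension less than $d$ has covers by arbitrarily small sets with $\sum D_i^d\log^M(1/D_i)$ arbitrarily small. The same is then true of countable unions of such sets. By Lemma 2, the other half of the allowance covers the set where (c) fails.

Lemma 3 now gives a point satisfying (a), (b) and (c). If the set of all such points had dimension less than $d$, we could cover it as well, and Lemma 3 would give such a point outside it. This is a contradiction. □

## 4. A Method That Attains the Lower Bound

**Theorem 2.** *Suppose Assumption 1 holds. There is a deterministic method such that*

$$\liminf_{t\to\infty}\epsilon_t(\theta)/\psi_d(t)\le K(\theta)\qquad\text{for every }\theta\in\Theta.$$

Together with Theorem 1, this proves (1). For $P_\theta=N(\theta,\sigma^2\mathrm{Id})$, the values $\delta_1=1$ and $\delta_2=\pi/\sqrt{12}$ give the exact uniform rates

$$\frac{2\sigma^2}{(e\log3)^2}\cdot\frac1{t^3\log t}\quad(d=1),\qquad\qquad\frac{\sqrt{12}\,\sigma^2}{\pi e\log2}\cdot\frac1{t^2}\quad(d=2).$$

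In particular, $1/t$ is not a uniform lower bound for any regular family of finite dimension.

At time $t$ the method rounds a preliminary estimate to an $s_t$-separated set $Z_t$. If $\theta$ is within $r_t$ of $Z_t$, the rounding almost always returns that nearby point. So we need sets $Z_t$ that come this close to every $\theta$ at some time.

### 4.1 Covering by separated balls

Cells are half-open in this section. A set has *period $h$* if it is invariant under $h\mathbb Z^d$.

**Lemma 4.** *For every $\eta>0$ there is $C_\eta$ with the following property. If $Y$ has period $h\le s/C_\eta$ and has $\rho$ points per unit volume, then $Y$ is a union of at most $(1+\eta)\rho s^d/\nu+C_\eta$ sets that are $s$-separated.*

*Proof.* Rescale so that $s=1$. Take a largest $1$-separated subset of a large cube, dilate it slightly, add a margin of bounded width, and repeat it periodically. This gives a set with separation strictly greater than $1$, some period $L$, and $N$ points per period, where $L^d/N\le\sqrt{1+\eta}/\nu$.

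Put $g=L/P$, with the integer $P$ so large that the $g$-cells containing these points are at mutual $\|\cdot\|$-distance at least $1$. Translate this family of cells by the $P^d$ vectors in $g\{0,\dots,P-1\}^d$. Every $g$-cell belongs to exactly $N$ of the translates.

A $g$-cell contains at most $n=\rho(g+h)^d$ points of $Y$. Use each translate $\lceil n/N\rceil$ times. At each use, form a set by taking one unused point of $Y$ from each cell of the translate that still has one. These sets are $1$-separated and exhaust $Y$. Their number is at most

$$P^d(n/N+1)=\rho(1+h/g)^dL^d/N+P^d.$$

This gives the claim once $(1+h/g)^d\le\sqrt{1+\eta}$. □

The next lemma is the converse of Lemma 3.

**Lemma 5.** *Suppose $\Lambda>1/e$. For every large $T$ there are a finite $T'$ and $s_t$-separated sets $Z_t$, $T\le t<T'$, such that the closed balls $B(z,r_t)$, with $z\in Z_t$ and $T\le t<T'$, cover $\mathbb R^d$.*

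*Proof.* We cover space in stages. Each stage spends its balls only on the region missed by the preceding $k$ stages, so it can cover a growing fraction of that region.

**Step 1: the stages.** Choose $m\ge2$, $\gamma\in(0,1/2)$, $b>0$ and $\lambda>1$ such that, with $k=m-1$,

$$kb>1/e,\qquad\lambda^2b<V:=(1-2\gamma)\Lambda/m.$$

Define $y_n=0$ for $n<0$, and

$$y_n=b\exp(y_{n-1}+\dots+y_{n-k})\qquad(n\ge0).\tag{7}$$

By induction this sequence is nondecreasing. A finite limit $y$ would give $kb=kye^{-ky}\le1/e$. So there is $n_*$ with $y_{n_*}\ge\omega_d(\sqrt d/2)^d$. None of these choices depends on $T$, and all asymptotics below are as $T\to\infty$.

Stage $n\in\{0,\dots,n_*\}$ uses the times $T_{n+\gamma}\le t<T_{n+1-\gamma}$. Put $h_n=\ell_{n+m}$. By (4), at these times

$$h_{n+1}\ll r_t\ll h_n,\qquad h_{n-k}\ll s_t,\tag{8}$$

where $\ll$ means that the ratio is at most a fixed negative power of $T$.

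Split the stage into $\lceil\log^2T\rceil$ groups $G$ of consecutive times, of equal logarithmic length. The number $|G|$ of times in a group tends to infinity, and $r_t,s_t,v_t$ vary by a factor $1+o(1)$ within it. Put $r_G=\min_Gr_t$ and $s_G=\max_Gs_t$. Let $u_G$ be the share of $G$ in the sum of $v_t$ over the stage. Then $\sum_Gu_G=1$, and by (4),

$$u_G=(1+o(1))\,\frac{|G|\,\nu\omega_d}{V}\Big(\frac{r_G}{s_G}\Big)^d\asymp\frac1{\log^2T}.\tag{9}$$

Set

$$N_G=\Big\lceil\frac{\lambda y_nu_Gh_n^d}{\omega_dr_G^d}\Big\rceil.$$

By (8) and (9), $N_G\to\infty$.

**Step 2: a pattern for one cell.** We place at most $N_G$ balls of radius $r_G$ for each group $G$ of stage $n$. Call an $h_{n+1}$-cell in $[0,h_n)^d$ *missed* if it is not contained in the union of these balls. We claim that the missed fraction can be made at most $e^{-y_n}$, and zero if $n=n_*$.

For $n<n_*$, choose the centers independently and uniformly in $[-r_G,h_n+r_G]^d$. By (8), a given ball contains a given $h_{n+1}$-cell with probability $(1-o(1))\omega_d(r_G/h_n)^d$. The cell is therefore missed with probability at most $\exp(-(1-o(1))\lambda y_n)\le e^{-y_n}$. Some realization does at least as well as the average.

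For $n=n_*$, cut $[0,h_n)^d$ into slabs of thickness $u_Gh_n\gg r_G$. Cover the slab of $G$ by a grid of cubes of side $2r_G/\sqrt d$, each of which lies in a ball of radius $r_G$. This takes

$$(1+o(1))\,u_Gh_n^d\big(\sqrt d/(2r_G)\big)^d\le N_G$$

balls. The claim is proved.

**Step 3: the covering.** Let $U_n$ be the union of the missed cells, extended with period $h_n$. Put $U_n=\mathbb R^d$ for $n<0$, and

$$W_n=U_{n-k}\cap\dots\cap U_{n-1}.$$

The set $W_n$ is a union of $h_n$-cells and has period $h_{n-k}$. Each $U_j$ occupies the same fraction of every $h_j$-cell, and the earlier sets are unions of $h_j$-cells. So the fractions multiply, and by (7), $W_n$ occupies at most the fraction

$$\exp(-y_{n-1}-\dots-y_{n-k})=b/y_n$$

of space.

Place a translate of the stage-$n$ pattern on every $h_n$-cell of $W_n$. These balls, over all stages, cover $\mathbb R^d$. Indeed, $U_{n_*}$ is empty, so each $x$ has a first $n$ with $x\notin U_n$. Then $x\in W_n$, and a ball of stage $n$ contains $x$.

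**Step 4: assigning balls to times.** The centers belonging to a group $G$ form a set of period $h_{n-k}\ll s_G$. By (9), the number of them per unit volume is at most

$$\frac b{y_n}\cdot\frac{N_G}{h_n^d}=(1+o(1))\,\frac{\lambda b}V\cdot\frac{|G|\,\nu}{s_G^d}.$$

Apply Lemma 4 with $1+\eta=\lambda$. It splits these centers into at most

$$(1+o(1))(\lambda^2b/V)\,|G|+O(1)\le|G|$$

sets that are $s_G$-separated. Use them as the sets $Z_t$, $t\in G$, and let $Z_t$ be empty at unused times. Since $s_t\le s_G$ and $r_t\ge r_G$ on $G$, the lemma holds with $T'=T_{n_*+1}$. □

### 4.2 Proof of Theorem 2

We first construct the preliminary estimate. In the Gaussian case, the sample mean already has the required tails.

**Lemma 6.** *Let $\theta_0\in\Theta$, $J=I(\theta_0)$ and $\eta\in(0,1)$. There are an open ball $B\ni\theta_0$ and uniformly bounded estimators $\hat\theta_t$ with the following property. For each $\theta\in B$ there are $C,c>0$ such that*

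$$\mathbb P_\theta(\|\hat\theta_t-\theta\|\ge x)\le Ce^{-(1-\eta)tx^2/2}+Ce^{-ct}\qquad\text{for all }x\ge0,\ t\ge1.$$

*Proof.* Let $S=2\dot\xi_{\theta_0}/\xi_{\theta_0}$ be the score, set to zero where $\xi_{\theta_0}=0$. Put $\varphi=J^{-1}S\,\mathbf 1\{|S|\le L\}$. Since $\varphi$ is bounded, $\Phi(\theta)=\mathbb E_\theta\varphi$ is continuously differentiable and $\operatorname{Cov}_\theta\varphi$ is continuous. As $L\to\infty$,

$$D\Phi(\theta_0)=\mathbb E_{\theta_0}[\varphi S^\top]\to\mathrm{Id},\qquad\operatorname{Cov}_{\theta_0}\varphi\to J^{-1}.$$

Given $\gamma\in(0,1)$, we can therefore choose $L$ and $B$ so that $\Phi(B)$ is open and, on $B$,

$$\|\Phi(\theta)-\Phi(\theta')\|\ge(1-\gamma)\|\theta-\theta'\|,\qquad\operatorname{Cov}_\theta\varphi\preceq(1+\gamma)J^{-1}.$$

Let $\bar\varphi_t$ be the sample mean of $\varphi$. If $\bar\varphi_t\in\Phi(B)$, let $\hat\theta_t$ be its preimage in $B$. Otherwise let $\hat\theta_t=\theta_0$. By Hoeffding's inequality, the second case has probability at most $Ce^{-ct}$.

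Choose finitely many vectors $u$ with $\|u\|=1$ such that $\max_uu^\top Jz\ge(1-\gamma)\|z\|$ for all $z$. Each $u^\top J\varphi$ is bounded and has variance at most $1+\gamma$. By Bernstein's inequality, the first case contributes at most

$$C\exp\Big(-\frac{(1-\gamma)^4\,t\,x^2}{2(1+\gamma)+Cx}\Big).$$

For small $\gamma$ this proves the claim on an interval $0\le x\le x_0$. For $x>x_0$, the bound at $x_0$ is absorbed into $Ce^{-ct}$. □

*Proof of Theorem 2.* For each $\eta\in\{1/2,1/3,\dots\}$, cover $\Theta$ by countably many balls from Lemma 6, each so small that $K(\theta_0)\le(1+\eta)K(\theta)$ on it. Call each such ball, with its $\eta$, $\theta_0$ and estimators, a *task*. For this task take $J=I(\theta_0)$, and choose $\alpha,\beta$ so that

$$\alpha^2=\frac{16}{d(1-\eta)^2},\qquad\Lambda=\frac{1+\eta}e.$$

List the tasks so that each occurs infinitely often. Using Lemma 5, give the successive entries disjoint finite time intervals, with their sets $Z_t$.

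At a time $t$ in such an interval, output the point $z\in Z_t$ with $\|z-\hat\theta_t\|<s_t/2$ if there is one. By separation it is unique. If there is none, output $\hat\theta_t$. Outside the intervals, output the sample mean.

Fix $\theta$ and a task whose ball contains it. Each interval of this task has a time $t$ and a point $z\in Z_t$ with $|z-\theta|\le r_t$. Put

$$D=\|\hat\theta_t-\theta\|,\qquad x_t=s_t/2-\|z-\theta\|=(\tfrac12-o(1))s_t.$$

If $D<x_t$, the output is $z$. Otherwise, for large $t$, its $\|\cdot\|$-distance from $\theta$ is at most $D+s_t/2\le3D$. Since $D$ is bounded, integrating the tail bound of Lemma 6 gives

$$\mathbb E_\theta[D^2;\,D\ge x_t]\le t^{-1-(1-\eta)\alpha^2/8+o(1)}=o(\psi_d(t)),$$

because $(1-\eta)\alpha^2/8>2/d$. Hence $\epsilon_t(\theta)\le\frac12r_t^2+o(\psi_d(t))$ along infinitely many $t$. By (3),

$$\liminf_t\epsilon_t(\theta)/\psi_d(t)\le(1-\eta)^{-2}(1+\eta)^{1+2/d}K(\theta).$$

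Every $\theta$ belongs to a task for every $\eta$, so we may let $\eta\to0$. □

### 4.3 Why other smooth objectives are no harder

The order $\psi_d$ does not come from the quadratic form of the objective or from knowledge of the family.

**Corollary 1.** *Fix a compact convex $S\subset\mathbb R^d$ and $\lambda,L,\Gamma>0$. Consider all $\lambda$-strongly convex $f$ on $S$ whose minimizer $w^*$ satisfies $f(w)-f(w^*)\le\frac L2|w-w^*|^2$. Let the oracle return unbiased subgradients with second moment at most $\Gamma^2$, using fresh independent noise at each query. There is one method, whose outputs may differ from its query points, that has on every such problem expected gap $O(\log t/t)$ for all $t\ge2$ and $O(\psi_d(t))$ for infinitely many $t$.*

*Proof.* Projected stochastic gradient descent with steps $1/(\lambda i)$ satisfies $\mathbb E|w_n-w^*|^2\le4\Gamma^2/(\lambda^2n)$ (Rakhlin et al., 2012, Lemma 1). For large $j$, spend the queries in $[2^j,2^{j+1})$ on $Cj$ independent runs of equal length, where $C$ is a large constant.

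By Markov's inequality, each run ends within some $\varrho=O(\sqrt{j2^{-j}})$ of $w^*$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them do so with probability at least $1-2^{-4j}$. Select the endpoint that is the center of the smallest ball containing more than half of the endpoints. On this event it is within $3\varrho$ of $w^*$.

Use this point as $\hat\theta_t$ for $2^{j+1}\le t<2^{j+2}$. With $J=\mathrm{Id}$ and $\alpha$ large,

$$\mathbb P(|\hat\theta_t-w^*|\ge s_t/4)=O(t^{-4})=o(\psi_d(t)).$$

Choose $\beta$ with $\Lambda>1/e$. Round as above on infinitely many disjoint intervals from Lemma 5, keep $\hat\theta_t$ at other times, and project the result onto $S$.

Rounding moves a point by less than $s_t/2$, which gives the first bound. Each late enough interval has a time at which the output is within $r_t$ of $w^*$ with probability $1-O(t^{-4})$, which gives the second. □

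With $S=[0,1]^d$, $\lambda=L=1$ and $\Gamma^2=d$, this class contains the problems of Section 1 with independent Bernoulli coordinates. By Theorem 1, $\psi_d$ is thus the best uniform lower bound, up to constants, for the whole class.

## 5. Uniform Bounds Near $1/t$ in High Dimension

The exponent $1+2/d$ tends to $1$ as $d$ grows. A standard entropy argument makes this effective at finite $t$. Part (b) below combines it with a direct sum of hard problems, a device also used by Hinder and Jiang (2026).

**Theorem 3.** *(a) Let $P_\theta=N(\theta,\sigma^2\mathrm{Id})$ on $\mathbb R^d$. For every method, all but a fraction $2^{-d}$ of the points $\theta\in[0,\sigma]^d$ satisfy*

$$\epsilon_t(\theta)\ge\frac{\sigma^2d}{16\pi e\,(t+4)}\qquad\text{for all }t\le2^d.$$

*(b) Let $g(t)/t\to\infty$. There is a Gaussian location family on $\ell^2$, with $|\theta|\le1$ and $\mathbb E|X-\theta|^2=1$, in which every method has a problem $\theta$ with $\lim_tg(t)\epsilon_t(\theta)=\infty$.*

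*Proof.* (a) Suppose $A=\{\theta\in[0,\sigma]^d:\epsilon_t(\theta)\le\epsilon\}$ has positive volume, and draw $\theta$ uniformly from it. The Gaussian maximizes entropy for a given second moment. So the mutual information between $\theta$ and $w_{t+1}$ is at least $\log\operatorname{vol}A-\frac d2\log(4\pi e\epsilon/d)$.

The sample mean is sufficient, and each coordinate of $\theta$ has variance at most $\sigma^2/4$. So the same information is at most $\frac d2\log(1+t/4)$. Therefore

$$\frac{\operatorname{vol}A}{\sigma^d}\le\Big(\frac{\pi e(t+4)\epsilon}{\sigma^2d}\Big)^{d/2}.\tag{10}$$

At the stated threshold this equals $4^{-d}$. Sum over $t\le2^d$.

(b) Choose increasing integers $d_j\ge j+1$, $j\ge1$, such that $g(t)/t\ge4^j$ for $t>2^{d_j}$. Split the coordinates into independent blocks of sizes $d_j$, with variance $\sigma_j^2=2^{-j}/d_j$ in each coordinate of block $j$. Draw the blocks of $\theta$ independently and uniformly from $[0,\sigma_j]^{d_j}$.

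Conditionally on the other blocks of $\theta$, the method is a randomized method for block $j$. Since $\sum_j2^{-d_j}<1$, part (a) gives a $\theta$ with

$$\epsilon_t(\theta)\ge\frac{2^{-j}}{16\pi e\,(t+4)}\qquad\text{for all }j\text{ and all }t\le2^{d_j}.$$

For $2^{d_j}<t\le2^{d_{j+1}}$, it follows that $g(t)\epsilon_t(\theta)$ is at least an absolute constant times $2^j$. □

### 5.1 Discussion of the assumptions and of sharpness

Theorem 1(c) gives the conclusion of Yu and Zhang with none of their assumptions on the method. On the family, Assumption 1 takes the place of the regularity they need for the Cramér–Rao inequality. It also makes the Fisher information continuous, which they do not require.

In the Gaussian case, (10) and the Borel–Cantelli lemma already show that almost every $\theta$ eventually satisfies $\epsilon_t(\theta)\ge t^{-1}(t\log^2t)^{-2/d}$. This has the right power of $t$, but it is smaller than $\psi_d$ by more than a factor $\log t$.

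No bound valid for almost every $\theta$ can reach $\psi_d$. To see this, take $\alpha$ large and round the sample mean to $s_t\mathbb Z^d$, shifted uniformly and independently for each $t$. By the second Borel–Cantelli lemma and Fubini's theorem, for some choice of the shifts, almost every $\theta$ is infinitely often within $s_t(t\log t\log\log t)^{-1/d}$ of the grid. At those times its gap is $o(\psi_d(t))$. The hard problems of Theorem 1 can therefore form a null set, although they always have full Hausdorff dimension.

Finally, the method of Theorem 2 serves to show that the lower bound is exact. Its good iterations depend on the unknown $\theta$, so it is not a practical acceleration.

## References

A. Agarwal, P. L. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of convex optimization. In *NIPS*, 2009.

A. Barron and N. Hengartner. Information theory and superefficiency. *Annals of Statistics*, 26, 1998.

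L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 24, 1996.

J. C. Duchi and F. Ruan. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 2021.

E. Gassiat and G. Stoltz. The van Trees inequality in the spirit of Hájek and Le Cam. arXiv:2402.06431, 2024.

I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations*. Oxford University Press, 1991.

J. Hájek. Local asymptotic minimax and admissibility in estimation. In *Proc. Sixth Berkeley Symposium*, 1972.

O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.

L. Jiang and A. Pananjady. Instance-optimal stochastic convex optimization: Can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.

L. Le Cam. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics*, 1, 1953.

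N. G. Moshchevitin. Density modulo 1 of sublacunary sequences: application of Peres–Schlag's arguments. arXiv:0709.3419, 2007.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Peres and W. Schlag. Two Erdős problems on lacunary sequences: chromatic number and Diophantine approximation. *Bulletin of the London Mathematical Society*, 42, 2010.

A. Rakhlin, O. Shamir, and K. Sridharan. Making gradient descent optimal for strongly convex stochastic optimization. In *ICML*, 2012.

A. W. van der Vaart. Superefficiency. In *Festschrift for Lucien Le Cam*. Springer, 1997.

V. Vovk. Superefficiency from the vantage point of computability. *Statistical Science*, 24, 2009.

Y. Yu and X. Zhang. $O(1/\epsilon)$ lower bounds for convex optimization with stochastic oracles. Note, University of Alberta.

Y. Zhu, S. Chatterjee, J. Duchi, and J. Lafferty. Local minimax complexity of stochastic convex optimization. arXiv:1605.07596, 2016.
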